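\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\regret}{\textup{regret}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Optimal Rates and Exact Constants\\ for Learning with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a platform serves $n$ users, each of whom leaves for good once an action exceeds her hidden threshold. When the threshold distribution and the reward function are unknown, Johari and Schmit obtained regret $O(\sqrt{n\log n})$, and asked whether the $\sqrt n$ lower bound for constant policies extends to dynamic ones. We show that under their assumption the minimax regret over all policies has order $\min\{(L^2n)^{1/3},\sqrt n\}$, where $L$, possibly infinite, is a Lipschitz constant of the threshold distribution at the optimal action. For smooth instances we then find the exact constant in front of $n^{1/3}$, among policies that settle within any fixed number of periods, and among all policies when users have finite lifetimes and the reward function is known. The constant is attained by an exploration schedule that follows a cycloid.
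\end{abstract}

\section{Introduction}

A platform that sends newsletters or notifications earns more by sending more, until the user loses patience and leaves. To choose the right level it must learn how tolerance is distributed in the population, and it can only do so by losing some users. We study how cheaply this can be done.

Johari and Schmit \cite{JS} model tolerance by a fixed hidden threshold. They show that a platform that knows the threshold distribution should hold its action constant. When the distribution is unknown, they assign a constant action to each user by a UCB rule and prove regret $O(\sqrt{n\log n})$ over $n$ users \cite[Theorem 6]{JS}. Constant policies cannot beat $\sqrt n$, and they leave open whether dynamic policies can.

The advantage of a dynamic policy is that it can try two actions on the same user. If the actions are close, few thresholds fall between them, so the comparison has little noise. A wider gap gives more information but also loses more reward.

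Section~\ref{sec:model} recalls the model. In Section~\ref{sec:rates} we determine the minimax regret up to constant factors. A single algorithm, which raises the action once per user, has regret $O(\sqrt n)$ under the hypotheses of \cite{JS}. Its regret is $O(n^{1/3})$ if, in addition, either the reward function or the threshold distribution is Lipschitz. No dynamic policy improves either bound in the worst case. This resolves the open problem.

In Section~\ref{sec:exact} we give our main result, the exact leading constant. On smooth instances, the optimal regret among policies that settle within a fixed number of periods is
\[
(1+o(1))\,\frac32\left(\frac{\pi^2\beta\,r_*^4\,g_*^2}{4\kappa}\,n\right)^{1/3}.
\]
Here $r_*$, $g_*$ and $\kappa$ are the reward, the threshold density and the curvature of the objective at the optimal action, and $\beta$ is an explicit function of the discount factor and the number of periods.

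\paragraph{Related work}
The analysis in \cite{JS} builds on the posted price results of Kleinberg and Leighton \cite{KL}. Rangi et al.\ \cite{RFT} study learning across users who give feedback before they leave.

The closest work is by Dai, Lin and Slivkins \cite{DLS}, on pricing with menus. A menu with two options acts like a policy with one raise and the known reward $r(x)=x$. Under a curvature condition they prove regret $\widetilde O(n^{1/3})$ and a lower bound $\Omega(n^{1/3})$, so the exponent $1/3$ for that reward is due to them. They need only the lower inequality of our Assumption~\ref{as:quad}, and they also treat general distributions, which we do not. Earlier, Achddou et al.\ \cite{ACG} obtained $O(n^{1/3+\epsilon})$ in first-price auctions with observed bids, and Huang et al.\ \cite{HMR} found the corresponding sample complexity for pricing. The use of the small variance of nearby comparisons, and the two-point perturbation behind Theorem~\ref{thm:lower}, come from this line of work. We remove the logarithmic factors, allow unknown and noisy rewards, find the dependence on the Lipschitz constant and on the number of rewards observed, and determine the leading constant.

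We borrow several other tools. Loosening confidence levels near the horizon to avoid a logarithm is the idea behind MOSS \cite{AB}. Our second algorithm is a Kiefer--Wolfowitz recursion \cite{KW} with common random numbers \cite{LY}. Keskin and Zeevi \cite{KZ} used the van Trees inequality to bound pricing regret from below. The variational problem that produces our constant is the radial Kepler problem, whose least action is classical \cite{Gordon}.

\section{Threshold model}\label{sec:model}

\paragraph{Setup and notation}
Users $u=1,\dots,n$ are served one after another. They have independent thresholds $\theta_u\in[0,1]$ with survival function $S(x)=\P(\theta_u\ge x)$. In period $t=0,1,\dots$ the platform picks $x_{u,t}\in[0,1]$. The user leaves at the first period $T_u$ in which $x_{u,t}>\theta_u$. In each earlier period the platform receives a reward in $[0,1]$, drawn afresh from a distribution that depends only on the action and has mean $r(x_{u,t})$. The platform sees the rewards and any departure before the next user arrives. It knows neither $S$ nor $r$.

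Let $f=rS$, let $x^*$ maximize $f$, and put $\Delta(x)=f(x^*)-f(x)$. For a discount factor $\gamma\in(0,1)$, regret is defined as in \cite{JS}:
\[
\regret_n=nf(x^*)-(1-\gamma)\sum_{u=1}^n\E\sum_{t<T_u}\gamma^t r(x_{u,t}).
\]

\paragraph{Plans}
Imagine that rewards are drawn whether or not the user stays, and let $x_{u,t}$ be the action the algorithm takes if she has not yet left. We call this sequence her \emph{plan}. It is independent of $\theta_u$. With $\bar x_{u,t}=\max_{s\le t}x_{u,s}$, it follows that
\begin{equation}\label{eq:plan}
\regret_n=\E\sum_{u=1}^n\ell_u,\qquad
\ell_u=(1-\gamma)\sum_{t\ge0}\gamma^t\big[f(x^*)-r(x_{u,t})S(\bar x_{u,t})\big].
\end{equation}
The bracket is at least $\Delta(x_{u,t})$, with equality for non-decreasing plans. If $r$ is non-decreasing, it is also at least $\Delta(\bar x_{u,t})$.

\paragraph{Assumptions}
The first assumption is the one made in \cite{JS}.

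\begin{assumption}\label{as:quad}
For some $c_1,c_2>0$ and all $x\in[0,1]$,
\[c_1(x-x^*)^2\le\Delta(x)\le c_2(x-x^*)^2.\]
\end{assumption}

\begin{assumption}\label{as:lip}
For some $L\in[1,\infty]$ and all $x\ne x^*$, $|S(x)-S(x^*)|\le L|x-x^*|$.
\end{assumption}

Assumption~\ref{as:lip} is vacuous when $L=\infty$. It holds with a finite $L$ whenever $r$ is $L_r$-Lipschitz. Indeed, $r(x^*)\ge f(x^*)\ge c_1/4$ and
\[
r(x^*)\,|S(x)-S(x^*)|\le|r(x)-r(x^*)|+\Delta(x),
\]
so $L=4(L_r+c_2)/c_1$ suffices.

\section{Learning thresholds}\label{sec:rates}

The model lets the platform read infinitely many rewards from a user who stays. To show how many are needed, we fix an integer $N\ge1$ and use only the first $2N$. Define
\[
\Psi=\min\big\{(L^2n)^{1/3},\sqrt n\big\}+\sqrt{n/N}.
\]

\subsection{Probing strategy}

For $a\le y$, the \emph{probe} $(a,y)$ plays $a$ for $N$ periods and $y$ afterwards. Its \emph{score} is the average reward in periods $N,\dots,2N-1$ minus the average reward in periods $0,\dots,N-1$. Rewards count as zero once the user has left.

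Start with $I_0=[0,1]$. Stage $k=0,1,\dots$ works on an interval $I_k=[a,a+w]$ with $w=2^{-k}$, and stages continue until the users run out.
\begin{enumerate}
\item Give the probe $(a,a+w)$ to $\lceil n^{1/4}/w\rceil$ users, and let $\hat p$ be the fraction of them who leave at the raise. Set
\[
v=\hat p+w+1/N,\qquad q=nw^4/v,\qquad K=\lceil q^{1/8}\rceil.
\]
\item For each $y\in\{a+iw/K:0\le i\le K\}$, give the probe $(a,y)$ to $\lceil Kv/w^4\rceil$ users. Let $\hat y$ have the highest average score.
\item Let $I_{k+1}\subset I_k$ be a closed interval of length $w/2$ that contains $I_k\cap[\hat y-w/4,\hat y+w/4]$.
\end{enumerate}
The only inputs are $n$ and $N$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:quad} and~\ref{as:lip}, the probing strategy has $\regret_n\le C\Psi$, where $C$ depends only on $c_1$ and $c_2$. In particular, with $N=\lceil n^{1/3}\rceil$,
\[
\regret_n\le 2C\min\big\{(L^2n)^{1/3},\sqrt n\big\}.
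\]
\end{theorem}

Proofs are collected in the appendix. The idea here is that $v$ bounds the variance of a score up to a constant, so halving the interval takes about $v/w^4$ users. The ratio $q$ measures how many times the horizon could pay for this. Early stages have large $q$ and are run with high confidence. Late stages may fail with constant probability, but by then every remaining action is nearly optimal.

\subsection{Lower bound}

Every term of $\Psi$ is necessary, however the actions vary within a user.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $L\in[4,\infty]$, $1\le N\le\infty$ and $\gamma\in(0,1)$. Every algorithm that uses only the first $2N$ rewards of each user has $\regret_n\ge c\Psi$ on some instance satisfying Assumptions~\ref{as:quad} and~\ref{as:lip} with $c_1=1/4$ and $c_2=3/4$. This holds even if $\theta_u$ is revealed after user $u$ is served.
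\end{theorem}

The case $N=\infty$ answers the question in \cite{JS}. Under Assumption~\ref{as:quad} alone, the minimax $\sqrt n$ bound does extend to dynamic policies. It fails for any fixed finite $L$, where the rate is $n^{1/3}$. The two regimes meet at $L=n^{1/4}$.

\section{Exact regret}\label{sec:exact}

We now turn from rates to constants. This requires some smoothness near the optimum.

\begin{definition}
An instance is \emph{$M$-regular} if $r$ is non-decreasing, Assumption~\ref{as:quad} holds with $c_1=1/M$ and $c_2=M$, and $J=[x^*-1/M,x^*+1/M]$ lies in $[0,1]$. In addition, on $J$ the functions $r$ and $S$ have three continuous derivatives, each bounded by $M$, and the density $g=-S'$ is at least $1/M$.
\end{definition}

\begin{definition}
An algorithm is \emph{$H$-step} if every plan satisfies $x_{u,t}=x_{u,H-1}$ for all $t\ge H-1$.
\end{definition}

The constant policies of \cite{JS} are the case $H=1$. We fix $H\ge2$ and write
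\[
r_*=r(x^*),\qquad g_*=g(x^*),\qquad \kappa=-f''(x^*),\qquad \tau=r_*^2g_*/\kappa^2.
\]
The $H$ actions of a plan carry weights $\omega_t=(1-\gamma)\gamma^t$ for $t<H-1$ and $\omega_{H-1}=\gamma^{H-1}$. Define
\begin{equation}\label{eq:rho}
\beta=\Big(\frac1{\omega_0}+\frac1{\omega_{H-1}}\Big)^{-1},\qquad
\rho_n=\frac{3\kappa}2\Big(\frac{\pi^2\beta\tau^2n}{4}\Big)^{1/3}.
\end{equation}
Thus $\rho_n$ is the quantity displayed in the introduction.

Here is the intuition for $\rho_n$. A plan that sweeps a range $h$ around $x^*$ loses about $\kappa\beta h^2/2$ at best. After the plans have swept a total range $Z$, the best estimate of $x^*$ has variance about $\tau/Z$. The platform should therefore minimize
\[
\frac\kappa2\int_0^n\Big(\beta Z'(s)^2+\frac{\tau}{Z(s)}\Big)\,ds,\qquad Z(0)=0.
\]
This is the action of a body thrown straight out from a point mass. The minimizer comes to rest at time $n$, and its value is $\rho_n$.

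\subsection{Cycloid strategy}

\paragraph{Pilot}
Let $d=1/(2\lceil n^{1/5}\rceil)$. Play each grid point $x\in\{0,d,\dots,1\}$ as a constant policy for $\lceil n^{1/10}\rceil$ users. Let $\hat S(x)$ be the fraction who stay. Let $\hat r(x)$ be the average of the first $n^2$ rewards of the first user who stays, or zero if nobody does. Extend $\hat r$ by quadratic interpolation on each interval $[2jd,(2j+2)d]$.

Let $\hat x$ maximize $\hat f=\hat r\hat S$ on the grid, and let $\eta$ be the least multiple of $d$ that is at least $1/\log n$. Set
\[
\hat\kappa=\frac{2\hat f(\hat x)-\hat f(\hat x-\eta)-\hat f(\hat x+\eta)}{\eta^2},\qquad
\hat\tau=\frac{\hat r(\hat x)^2}{\hat\kappa^2}\cdot\frac{\hat S(\hat x)-\hat S(\hat x+\eta)}{\eta}.
\]

\paragraph{Schedule}
Define $Z$ on $[0,n]$ by the rescaled cycloid
\begin{equation}\label{eq:cycloid}
s=\frac{2n}\pi(\phi-\sin\phi\cos\phi),\qquad Z(s)=\bar Z\sin^2\phi,\qquad
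\bar Z=\Big(\frac{4n^2\hat\tau}{\pi^2\beta}\Big)^{1/3},
\end{equation}
where $0\le\phi\le\pi/2$. Put $Z_u=Z(u)$ and $h_u=Z_u-Z_{u-1}$.

\paragraph{Tracking}
Renumber the remaining users $u_0+1,u_0+2,\dots$, where $u_0=\lceil\log n\rceil$, and start from $z_{u_0+1}=\hat x$. Let
\[
a_u=z_u-\beta h_u/\omega_0,\qquad b_u=z_u+\beta h_u/\omega_{H-1},
\]
so that $b_u-a_u=h_u$. User $u$ receives $a_u$ in period $0$, then $z_u$ in periods $1,\dots,H-2$, and $b_u$ from period $H-1$ on. The platform then computes
\begin{gather*}
Y_u=\hat r(b_u)\ind\{\theta_u\ge b_u\}-\hat r(a_u)\ind\{\theta_u\ge a_u\},\\
G_u=\frac{Y_u}{\hat\kappa}+h_u\Big(\frac{a_u+b_u}2-z_u\Big),\qquad
z_{u+1}=\Pi\Big(z_u+\frac{G_u}{Z_u}\Big),
\end{gather*}
where $\Pi$ projects onto $[\hat x-\eta,\hat x+\eta]$. If $\hat\kappa$ or $\hat\tau$ is undefined or not positive, or if an action would leave $[0,1]$, all remaining users receive $\hat x$. The only inputs are $n$, $\gamma$ and $H$.

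\begin{theorem}\label{thm:exact}
Fix $H\ge2$, $\gamma$ and $M$. The cycloid strategy is $H$-step and satisfies
\[
\regret_n\le(1+o(1))\rho_n
\]
as $n\to\infty$, uniformly over $M$-regular instances.
\end{theorem}

For the example simulated in \cite{JS}, with $r(x)=x$ and uniform thresholds, taking $H=2$ gives $\rho_n=\frac38\big(\pi^2\gamma(1-\gamma)n/2\big)^{1/3}$.

\subsection{Lower bound}

An algorithm that happens to guess $x^*$ has no regret on one instance, so a lower bound must consider nearby instances too. A single unknown parameter is enough.

\begin{theorem}\label{thm:exactlower}
Fix $H\ge2$, $\gamma$ and an $M$-regular instance. There is a smooth function $\psi$ such that the instances with survival function $S+\lambda\psi$ and unchanged rewards are $2M$-regular for small $|\lambda|$, and
\[
\inf_A\ \sup_{|\lambda|\le n^{-1/4}}\regret_n(A;S+\lambda\psi)=(1+o(1))\rho_n.
\]
The infimum is over all $H$-step algorithms, which may know everything except $\lambda$.
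\end{theorem}

The proof bounds the information in each plan by the range that it sweeps, and then applies a discrete form of the variational problem above. It follows that, to first order, not knowing $r$ or the shape of $S$ costs nothing beyond not knowing $\lambda$.

\subsection{Finite lifetimes}

The restriction to a fixed $H$ matters in Theorem~\ref{thm:exactlower}, because $\beta\to0$ as $H\to\infty$. A user who can stay forever can be tested very late, at almost no discounted cost. When lifetimes are finite, no restriction on policies is needed.

\begin{prop}\label{prop:life}
Suppose $r$ is known. In each of the following models, some algorithm attains the bound of Theorem~\ref{thm:exact}, and Theorem~\ref{thm:exactlower} holds with the infimum over all algorithms, for the stated value of $\beta$.
\begin{enumerate}
\item[(i)] Each user is available for $H\ge2$ periods, and the objective is the average reward over these periods. Then $\beta=1/(2H)$.
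\item[(ii)] After each period the user independently leaves for unrelated reasons with probability $1-\gamma$, and the platform can tell this from abandonment. The objective is $1-\gamma$ times the undiscounted reward. Then $\beta=(1-\gamma)/\gamma$, and one raise per user suffices.
\end{enumerate}
\end{prop}

Model (i) uses the finite horizon criterion that \cite{JS} suggests for future work. Model (ii) reads the discount factor as natural churn, and its regret is still given by \eqref{eq:plan}.

\section{Conclusion}

Raising a user's action is of no use to a platform that knows its population, but it helps a platform that is still learning. One raise per user attains the minimax rate, which is $n^{1/3}$ for Lipschitz instances and $\sqrt n$ under the quadratic condition alone. On smooth instances the timing of rewards enters the leading constant only through the number $\beta$.

\subsection{Further directions}

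\paragraph{Unrestricted policies}
For users who can stay forever and policies with no bound on $H$, we have determined the minimax rate but not its constant.

\paragraph{Finite samples}
The $o(1)$ term in Theorem~\ref{thm:exact} decays slowly, since the pilot was chosen to keep the proof short. Good performance at moderate $n$ would need a more careful design.

\begin{thebibliography}{99}
\bibitem{ACG} J. Achddou, O. Capp\'e and A. Garivier. Fast rate learning in stochastic first price bidding. ACML, 2021. arXiv:2107.01835.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{DLS} Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
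\bibitem{Gordon} W. Gordon. A minimizing property of Keplerian orbits. \emph{Amer. J. Math.} 99, 1977.
\bibitem{HMR} Z. Huang, Y. Mansour and T. Roughgarden. Making the most of your samples. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{JS} R. Johari and S. Schmit. Learning with abandonment. arXiv:1802.08718, 2018.
\bibitem{KZ} N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Oper. Res.} 62, 2014.
\bibitem{KW} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem{KL} R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.
\bibitem{LY} P. L'Ecuyer and G. Yin. Budget-dependent convergence rate of stochastic approximation. \emph{SIAM J. Optim.} 8, 1998.
\bibitem{RFT} A. Rangi, M. Franceschetti and L. Tran-Thanh. Sequential choice bandits with feedback for personalizing users' experience. arXiv:2101.01572, 2021.
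\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Learning thresholds}

We use Bernstein's inequality in the following form. The average of $m$ i.i.d.\ variables in $[-1,1]$ with variance at most $V$ deviates from its mean by $\xi$ or more with probability at most $2\exp(-m\xi^2/(2V+4\xi/3))$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The constants $c,C>0$ depend only on $c_1,c_2$ and may change from line to line.

\emph{Scores.} The score $D\in[-1,1]$ of a probe $(a,y)$ has mean $f(y)-f(a)$. It is zero if $\theta<a$. Given $\theta\ge y$, it has mean $r(y)-r(a)$ and variance at most $1/(2N)$. Moreover,
\[
S(y)\big(r(y)-r(a)\big)=f(y)-f(a)+r(a)\big(S(a)-S(y)\big).
\]
Using $|r(y)-r(a)|\le1$, we obtain
\begin{equation}\label{eq:var}
\E D^2\le2\big(S(a)-S(y)\big)+|f(y)-f(a)|+\frac1{2N}.
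\end{equation}

\emph{Critical width.} Let $\mu(w)=\min\{1,Lw\}+1/N$ and $w_*=\sqrt{2\Psi/n}$. We claim that $nw_*^4\ge\mu(w_*)$. First, $nw_*^4/2=2\Psi^2/n\ge1/N$. Next, if $\Psi\ge\sqrt n$ then $nw_*^4/2\ge1$. Otherwise $\Psi\ge(L^2n)^{1/3}$, so $w_*^3\ge2L/n$ and $nw_*^4/2\ge Lw_*$. This proves the claim. Since $\mu(w)/w$ is non-increasing,
\begin{equation}\label{eq:critical}
nw^4/\mu(w)\ge(w/w_*)^3\qquad\text{for }w\ge w_*.
\end{equation}

\emph{One stage.} Let the algorithm run on an infinite stream of users, of whom only the first $n$ count. Let $n_k$ be the length of stage $k$, and let $A_k=\{x^*\in I_k\}$. Fix a stage with $w\ge w_*$ and condition on a history in which $A_k$ holds.

Put $p=S(a)-S(a+w)$ and $\bar v=p+w+1/N$. Both $p$ and $w$ are at most $\min\{1,Lw\}$, so $\bar v\le2\mu(w)$. By Bernstein's inequality, $|\hat p-p|\le\bar v/2$ except with probability $2\exp(-cn^{1/4})$. Condition on such a value of $\hat p$. Then $\bar v/2\le v\le3\mu(w)$, and \eqref{eq:critical} gives
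\[
q\ge\tfrac13(w/w_*)^3\ge\tfrac13.
\]
Since $v\ge w^4$, step 2 uses at most $2(K+1)Kn/q\le Cnq^{-3/4}$ users.

By \eqref{eq:var}, each score in step 2 has variance at most $2p+c_2w^2+1/N\le Cv$. Let $\xi=c_1w^2/64$, which is also at most $Cv$. By Bernstein's inequality, all average scores are within $\xi$ of their means except with probability $2(K+1)e^{-cK}$. Suppose they are, and that $K\ge4\sqrt{c_2/c_1}$. Some grid point has gap at most $c_2(w/2K)^2\le\xi$, so $\Delta(\hat y)\le3\xi$. Hence $|\hat y-x^*|<w/4$ and $A_{k+1}$ holds. Thus $A_{k+1}$ fails with probability at most $CK^{-6}\le Cq^{-3/4}$. For $K<4\sqrt{c_2/c_1}$ the same bound holds trivially after enlarging $C$. Altogether,
\[
B_k:=\E\Big[\ind_{A_k}\big(\min\{n,n_k\}+n\ind_{A_{k+1}^c}\big)\Big]
\le\frac{2n^{1/4}}w+Cn\Big(\frac{w_*}w\Big)^{9/4}+4ne^{-cn^{1/4}}.
\]

\emph{Summing over stages.} The intervals are nested and the plans are non-decreasing. So on $A_k$, every user served in stage $k$ or later has $\ell_u\le c_24^{-k}$. Let $k_*$ be the first $k\ge0$ with $2^{-k}<w_*$. Charge a user of stage $j$ to the largest $k\le\min\{j,k_*\}$ for which $A_k$ holds. If $k<k_*$, then either $j=k$ or $A_{k+1}$ fails. Therefore
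\[
\regret_n\le c_2nw_*^2+c_2\sum_{k<k_*}4^{-k}B_k
\le Cn^{1/4}+Cnw_*^2\Big(1+\sum_{k<k_*}(2^kw_*)^{1/4}\Big).
\]
The last sum is geometric, with terms at most one. Since $nw_*^2=2\Psi\ge n^{1/3}$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi'(0)=1$. For $\delta\le1/4$ and a small absolute constant $\epsilon>0$, let
\[
\psi(x)=\epsilon\delta^2\chi\Big(\frac{x-1/2}\delta\Big),\qquad
f_\pm(x)=\frac{x(1-x)}2\big(1\pm\psi(x)\big).
\]
For small $\epsilon$ we have $f_\pm''\in[-3/2,-1/2]$. Both functions vanish at $0$ and $1$, so their maximizers are interior and Assumption~\ref{as:quad} holds with the stated constants. Since $f_\pm'(1/2)=\pm\epsilon\delta/8$, the maximizers lie on opposite sides of $1/2$, each at distance at least $\epsilon\delta/12$. Hence the gaps satisfy $\Delta_+(x)+\Delta_-(x)\ge c\delta^2$ for every $x$.

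Suppose two instances have objectives $f_\pm$, and the plans are the same function of data with laws $P_\pm$. We use $\int\min(dP_+,dP_-)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$, and the fact that KL divergence is at most chi-squared divergence \cite[Lemmas 2.6 and 2.7]{Tsy}. By \eqref{eq:plan}, the two regrets sum to at least
\begin{equation}\label{eq:twopoint}
\tfrac12cn\delta^2e^{-\mathrm{KL}(P_+,P_-)}.
\end{equation}
We realize $f_\pm$ in two ways. Write $W=[1/2-\delta,1/2+\delta]$.

\emph{Unknown thresholds.} Take $\delta=\frac14\min\{(L/n)^{1/3},n^{-1/4}\}$ and $\nu=\min\{1/2,L\delta\}$. Let $\Gamma$ be the continuous function equal to $1$ to the left of $W$, equal to $1-\nu$ to its right, and linear on $W$. Use deterministic rewards $r(x)=x/(2\Gamma(x))\in[0,1]$, and set
\[
S_0(x)=(1-x)\Gamma(x),\qquad S_\pm=S_0\,(1\pm\psi).
\]
Outside $W$ the three densities agree and are at most one. On $W$,
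\[
\frac12+\frac\nu{8\delta}\le g_0\le1+\frac\nu{2\delta},\qquad
|g_\pm-g_0|=|(S_0\psi)'|\le C\epsilon\delta.
\]
For small $\epsilon$ this gives $g_0/2\le g_\pm\le2+L/2\le L$. So $S_\pm$ are survival functions that satisfy Assumption~\ref{as:lip}. The plans are determined by the thresholds and the algorithm's randomness, and
\[
\mathrm{KL}(P_+,P_-)\le n\int_W\frac{(g_+-g_-)^2}{g_-}\le\frac{Cn\delta^4}\nu
=C\max\Big\{2n\delta^4,\frac{n\delta^3}L\Big\}\le C.
\]
Now \eqref{eq:twopoint} gives the first term of $\Psi$.

\emph{Unknown rewards.} For $N<\infty$, take $\delta=\frac14(nN)^{-1/4}$, $S(x)=1-x$, and Bernoulli rewards with means $r_\pm(x)=\frac x2(1\pm\psi(x))$. The means agree outside $W$. On $W$ they lie in $[1/16,1/2]$ and differ by at most $C\delta^2$, so one reward contributes at most $C\delta^4$ to the divergence. The plans are determined by the thresholds, the algorithm's randomness and the rewards of the first $2N$ planned actions of each user. The chain rule gives $\mathrm{KL}(P_+,P_-)\le CnN\delta^4\le C$, and \eqref{eq:twopoint} gives the second term.

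The larger of the two terms is at least $\Psi/2$, which proves the theorem.
\end{proof}

\subsection{Cycloid strategy}

We first bound the error of the recursion.

\begin{lemma}\label{lem:track}
Let $0<\epsilon\le1/10$, and let $(Z_u)_{u\ge u_0}$ be deterministic, positive and increasing, with $h_u=Z_u-Z_{u-1}\le Z_u/2$. Let $z_{u+1}=\Pi(z_u+G_u/Z_u)$, where $\Pi$ projects onto an interval containing $x^*$, and put $e_u=z_u-x^*$. Suppose $e_{u_0+1}^2\le\tau/Z_{u_0}$ and, conditionally on the past,
\[
|\E G_u+h_ue_u|\le\epsilon h_u\Big(|e_u|+\sqrt{\tau/Z_{u-1}}\Big),\qquad
\operatorname{Var}G_u\le(1+\epsilon)\tau h_u.
\]
Then $\E e_u^2\le A/Z_{u-1}$ for all $u>u_0$, where $A=\tau(1+\epsilon)/(1-5\epsilon)$.
\end{lemma}

\begin{proof}
We use induction on $u$. Let $s=h_u/Z_u$, so that $Z_{u-1}=(1-s)Z_u$. The conditional mean of $e_u+G_u/Z_u$ is at most $(1-s+\epsilon s)|e_u|+\epsilon s\sqrt{\tau/Z_{u-1}}$ in absolute value. Its $L^2$ norm is therefore at most $(1-s+2\epsilon s)\sqrt{A/Z_{u-1}}$. Projection does not increase the error, so
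\[
Z_u\,\E e_{u+1}^2\le A\frac{(1-s+2\epsilon s)^2}{1-s}+(1+\epsilon)\tau s
\le A(1-s+5\epsilon s)+A(1-5\epsilon)s=A.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
All estimates are uniform over $M$-regular instances. We have $\kappa\in[2/M,2M]$, $g_*\in[1/M,M]$ and $r_*,S(x^*)\ge f(x^*)\ge1/(4M)$. In particular, $\tau$ is bounded above and away from zero.

\emph{Pilot.} The pilot uses $O(n^{3/10})=o(n^{1/3})$ users, each with $\ell_u\le1$. By Hoeffding's inequality, with probability $1-O(1/n)$ we have $|\hat S-S|\le n^{-1/30}$ at all grid points, and $|\hat r-r|\le n^{-3/5}$ at all grid points with $\hat S>0$. The complementary event contributes $O(1)$ to the regret, so we condition on a pilot with these properties.

On the grid $|\hat f-f|\le2n^{-1/30}$, so Assumption~\ref{as:quad} gives $|\hat x-x^*|=O(n^{-1/60})$. Hence the range of $\Pi$ contains $x^*$ for large $n$. By Taylor's theorem, $\hat\kappa-\kappa$ and $\hat\tau-\tau$ are $O(\eta+n^{-1/30}\eta^{-2})=o(1)$. Also $\hat S>0$ at the grid points in a fixed neighborhood of $x^*$. On a slightly smaller neighborhood, the error bound for quadratic interpolation gives, away from the knots,
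\begin{equation}\label{eq:interp}
|\hat r-r|+|\hat r'-r'|=O(d^2+n^{-3/5}/d)=O(n^{-2/5}).
\end{equation}

\emph{Schedule.} From \eqref{eq:cycloid}, $ds=\frac{4n}\pi\sin^2\phi\,d\phi$ and $Z'=\frac{\pi\bar Z}{2n}\cot\phi$. Thus $Z$ is increasing and concave, $\beta Z'^2=\hat\tau(1/Z-1/\bar Z)$, and
\begin{equation}\label{eq:action}
\int_0^n\beta Z'^2\,ds=\frac{n\hat\tau}{\bar Z},\qquad
\int_0^n\frac{\hat\tau}{Z}\,ds=\frac{2n\hat\tau}{\bar Z}.
\end{equation}
Since $s\asymp n\phi^3$ and $Z\asymp n^{2/3}\phi^2$, we have $Z(s)\asymp s^{2/3}$. For $u>u_0$, concavity gives $h_u\le Z_u/u\le Z_u/2$ and
\begin{equation}\label{eq:h}
h_u\le Z'(u-1)\le\sqrt{\hat\tau/(\beta Z_{u-1})}=o(1).
\end{equation}
All actions after the pilot are therefore within $o(1)$ of $x^*$, and the fallback to $\hat x$ is not used for large $n$.

\emph{Tracking.} Condition on the past. The function $\hat rS$ is continuous and piecewise $C^1$ near $x^*$, so $\E Y_u=\int_{a_u}^{b_u}(\hat rS)'$. By \eqref{eq:interp}, on this interval
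\[
(\hat rS)'(x)/\hat\kappa=-(x-x^*)+o(1)\,|x-x^*|+O(n^{-2/5}).
\]
Integrating and adding the second term of $G_u$ gives
\[
\E G_u=-h_ue_u+o(1)\,h_u(|e_u|+h_u)+O(h_un^{-2/5}).
\]
Here $h_u=O(Z_{u-1}^{-1/2})$ by \eqref{eq:h}, and $n^{-2/5}=o(Z_{u-1}^{-1/2})$ because $Z_{u-1}=O(n^{2/3})$. Furthermore,
\[
\E Y_u^2=\hat r(a_u)^2\big(S(a_u)-S(b_u)\big)+\big(\hat r(b_u)-\hat r(a_u)\big)^2S(b_u)
=(1+o(1))r_*^2g_*h_u,
\]
so $\operatorname{Var}G_u\le(1+o(1))\tau h_u$. Finally, $e_{u_0+1}^2=O(n^{-1/30})\le\tau/Z_{u_0}$ for large $n$. Lemma~\ref{lem:track} applies with $\epsilon=o(1)$ and yields $\E e_u^2\le(1+o(1))\tau/Z_{u-1}$.

\emph{Regret.} Under the weights $\omega_t$, the plan of user $u$ has mean $z_u$ and variance $\beta^2h_u^2(1/\omega_0+1/\omega_{H-1})=\beta h_u^2$. It is non-decreasing, so Taylor's theorem gives $\ell_u\le(1+o(1))\frac\kappa2(e_u^2+\beta h_u^2)$. Jensen's inequality gives $\sum h_u^2\le\int_0^nZ'^2$, and monotonicity gives $\sum_{u>u_0}1/Z_{u-1}\le\int_0^n1/Z$. By \eqref{eq:action},
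\[
\regret_n\le o(n^{1/3})+(1+o(1))\,\frac\kappa2\cdot3n\tau\Big(\frac{\pi^2\beta}{4n^2\tau}\Big)^{1/3}=(1+o(1))\rho_n.\qedhere
\]
\end{proof}

\subsection{Exact lower bound}

The next lemma is the discrete form of the variational problem.

\begin{lemma}\label{lem:kepler}
Let $\zeta>0$, $h_1,\dots,h_n\ge0$ and $Z_u=\zeta+\sum_{s\le u}h_s$. Then
\[
\sum_{u=1}^n\Big(\beta h_u^2+\frac\tau{Z_{u-1}}\Big)\ge3\Big(\frac{\pi^2\beta\tau^2n}4\Big)^{1/3}-4\sqrt{\beta\tau\zeta}.
\]
\end{lemma}

\begin{proof}
Let $k(z)=\sqrt{1/z-1/Z_n}$, which decreases on $(0,Z_n]$. Then
\[
\beta h_u^2+\frac\tau{Z_{u-1}}-\frac\tau{Z_n}\ge2\sqrt{\beta\tau}\,h_u\,k(Z_{u-1})
\ge2\sqrt{\beta\tau}\int_{Z_{u-1}}^{Z_u}k.
\]
We have $\int_0^{Z_n}k=\frac\pi2\sqrt{Z_n}$ and $\int_0^\zeta k\le2\sqrt\zeta$. So the sum in the lemma is at least
\[
\frac{n\tau}{Z_n}+\frac\pi2\sqrt{\beta\tau Z_n}+\frac\pi2\sqrt{\beta\tau Z_n}-4\sqrt{\beta\tau\zeta}.
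\]
Apply the AM--GM inequality to the first three terms.
\end{proof}

We also use the van Trees inequality \cite{GL}. Let $\lambda$ have density $\sigma^{-1}\cos^2(\pi\lambda/2\sigma)$ on $[-\sigma,\sigma]$. Suppose the data have a likelihood that is continuously differentiable in $\lambda$, with bounded score and Fisher information $\mathcal I(\lambda)$. Then for every $C^1$ function $\varphi$ and every estimator $z$,
\begin{equation}\label{eq:vt}
\E\big(z-\varphi(\lambda)\big)^2\ge\frac{(\E\varphi'(\lambda))^2}{\pi^2/\sigma^2+\E\,\mathcal I(\lambda)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exactlower}]
Constants may depend on the instance, $\gamma$ and $H$, but not on the algorithm.

\emph{The family.} Choose a smooth $\psi$ with compact support in the interior of $J$, such that $\psi(x^*)=0$ and $\psi'(x^*)=\kappa/r_*$. For small $|\lambda|$, the function $S_\lambda=S+\lambda\psi$ is a survival function, with density $g_\lambda\ge1/(2M)$ on $J$. Its objective is $f_\lambda=f+\lambda r\psi$. Since $(r\psi)'(x^*)=\kappa$, the implicit function theorem gives a stationary point $x_\lambda^*$ with $x_0^*=x^*$ and $dx_\lambda^*/d\lambda=1+O(|\lambda|)$.

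Put $\Delta_\lambda(x)=f_\lambda(x_\lambda^*)-f_\lambda(x)$ and consider the ratio $\Delta_\lambda(x)/(x-x_\lambda^*)^2$. On a small fixed neighborhood of $x^*$ it is close to $\kappa/2$. Outside that neighborhood it converges uniformly to its value at $\lambda=0$. Hence, for small $|\lambda|$, the point $x_\lambda^*$ is the maximizer and the instance is $2M$-regular. The constant in $\rho_n$ is continuous in $\lambda$, so Theorem~\ref{thm:exact} gives the upper bound.

For the lower bound, draw $\lambda$ from the prior in \eqref{eq:vt} with $\sigma=n^{-1/4}$. Let $B=\E\sum_u\ell_u$ be the Bayes regret of an $H$-step algorithm. It suffices to show $B\ge(1-o(1))\rho_n$, and we may assume $B\le\sqrt n$.

\emph{The cost of a plan.} Let $\eta=1/\log n$, and write $[x]$ for the projection of $x$ onto $[x^*-\eta,x^*+\eta]$. Uniformly in $x$ and $|\lambda|\le\sigma$,
\[
\Delta_\lambda(x)\ge(1-o(1))\frac\kappa2\big([x]-x_\lambda^*\big)^2.
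\]
For $|x-x^*|\le\sqrt\eta$ this follows from Taylor's theorem, since projection moves $x$ toward $x_\lambda^*$. For other $x$, the left side is at least $c\eta$ and the right side is $O(\eta^2)$.

Let $y_{u,t}=[\bar x_{u,t}]$, $z_u=\sum_t\omega_ty_{u,t}$ and $h_u=\E(y_{u,H-1}-y_{u,0})\ge0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_t\omega_t(y_{u,t}-z_u)^2\ge\beta\,(y_{u,H-1}-y_{u,0})^2.
\end{equation}
Since $r$ is non-decreasing, \eqref{eq:plan} gives $\ell_u\ge\sum_t\omega_t\Delta_\lambda(\bar x_{u,t})$. Together with \eqref{eq:cs} and Jensen's inequality, this yields
\begin{equation}\label{eq:cost}
\E\ell_u\ge(1-o(1))\frac\kappa2\Big(\beta h_u^2+\E(z_u-x_\lambda^*)^2\Big).
\end{equation}

\emph{The information in a plan.} Generate all rewards from independent uniform variables. Include these variables and the algorithm's randomness in the data; their law does not depend on $\lambda$. The points $\bar x_{u,0}\le\dots\le\bar x_{u,H-1}$ cut $[0,1]$ into cells, and the only further observation from user $u$ is the cell containing $\theta_u$. Thus $z_u$ is a function of the data available before user $u$.

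Cell probabilities $P_\lambda(Q)$ are affine in $\lambda$, with $|\partial_\lambda P_\lambda(Q)|\le CP_\lambda(Q)$, so \eqref{eq:vt} applies. The likelihood scores of successive users are martingale differences. Fisher information therefore adds over users, and user $u$ contributes the expectation of
\[
i_u=\sum_Q\big(\partial_\lambda P_\lambda(Q)\big)^2/P_\lambda(Q),
\]
where the sum is over her cells of positive probability.

Write $a=\bar x_{u,0}$, $b=\bar x_{u,H-1}$ and $V_u=(a-x^*)^2+(b-x^*)^2+\lambda^2$. The two outer cells contribute
\[
\frac{\psi(a)^2}{1-S_\lambda(a)}+\frac{\psi(b)^2}{S_\lambda(b)}\le CV_u,
\]
because $|\psi(x)|\le C|x-x^*|$ and both denominators are bounded below on the support of $\psi$. By Cauchy--Schwarz, the inner cells together contribute at most $\int_{[a,b]\cap J}\psi'^2/g_\lambda$. Since $\psi'(x^*)^2/g_*=1/\tau$, the integrand is at most $1/\tau+C|x-x^*|+C|\lambda|$. Hence $i_u\le(b-a)/\tau+CV_u$. Using $|x-[x]|\le(x-x^*)^2/\eta$, we get
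\begin{equation}\label{eq:info}
i_u\le\frac{[b]-[a]}\tau+\frac{CV_u}\eta.
\end{equation}
The weights $\omega_0$ and $\omega_{H-1}$ are positive, so Assumption~\ref{as:quad} gives $V_u\le C(\ell_u+n^{-1/2})$. Consequently $\sum_u\E V_u\le C\sqrt n$.

\emph{Combining the bounds.} Apply \eqref{eq:vt} with $\varphi(\lambda)=x_\lambda^*$. By \eqref{eq:info}, with $\zeta=C\sqrt n\log n$,
\[
\E(z_u-x_\lambda^*)^2\ge\frac{(1-o(1))\,\tau}{\zeta+\sum_{s<u}h_s}.
\]
Insert this in \eqref{eq:cost}, sum over $u$, and apply Lemma~\ref{lem:kepler}. The result is
\[
B\ge(1-o(1))\rho_n-O\big(n^{1/4}\sqrt{\log n}\big)=(1-o(1))\rho_n.\qedhere
\]
\end{proof}

\subsection{Finite lifetimes}

\begin{proof}[Proof of Proposition~\ref{prop:life}]
In both models we take $\hat r=r$. The pilot then only needs to see whether a user accepts her first action.

(i) Every algorithm is $H$-step. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:exactlower} use the discount factor only through the positive weights $\omega_t$, which sum to one. They apply with $\omega_t=1/H$, and \eqref{eq:rho} gives $\beta=1/(2H)$.

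(ii) Let $\Lambda_u$ be the last period in which user $u$ is available. Then $\P(\Lambda_u=t)=\omega_t:=(1-\gamma)\gamma^t$ for all $t\ge0$. The plan, $\theta_u$ and $\Lambda_u$ are independent, so \eqref{eq:plan} holds.

For the upper bound, play $a_u=z_u-h_u$ in period $0$ and $b_u=z_u+\beta h_u$ afterwards. This plan has weighted mean $z_u$ and variance $\beta h_u^2$, and $b_u-a_u=h_u/\gamma$. Replace $Y_u$ by $Y_u\ind\{\Lambda_u\ge1\}$. This is observable, because $Y_u=0$ when the user abandons in period $0$. The indicator multiplies the first two moments of $Y_u$ by $\gamma$, which cancels the factor $1/\gamma$ in the width. The estimates for the mean and variance of $G_u$ are therefore unchanged, and so is the rest of the proof of Theorem~\ref{thm:exact}.

For the lower bound, reveal $\Lambda_u$ after user $u$ is served. Her cells are now cut by $\bar x_{u,0},\dots,\bar x_{u,\Lambda_u}$, and \eqref{eq:info} holds with $b=\bar x_{u,\Lambda_u}$. Averaging over $\Lambda_u$ turns $[b]-[a]$ into $z_u-y_{u,0}$, and gives $\E V_u\le C(\E\ell_u+n^{-1/2})$. So we set $h_u=\E(z_u-y_{u,0})$. Since $\sum_{t\ge1}\omega_t(y_{u,t}-z_u)=(1-\gamma)(z_u-y_{u,0})$, Cauchy--Schwarz gives
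\[
\sum_{t\ge0}\omega_t(y_{u,t}-z_u)^2\ge\Big(1-\gamma+\frac{(1-\gamma)^2}\gamma\Big)(z_u-y_{u,0})^2=\beta\,(z_u-y_{u,0})^2.
\]
This replaces \eqref{eq:cs}. Hence \eqref{eq:cost} holds, and the last step of the proof of Theorem~\ref{thm:exactlower} applies as written.
\end{proof}

\end{document}
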